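# The Price of Personalization in Multi-Armed Bandits with Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that experiments on $N$ users may treat each of them differently. Yet for adversarial bandits with spatially decaying interference, the known guarantees compare the platform with giving everyone the same treatment. We determine the cost of competing with *personalized* assignments. It depends on the strength $\gamma$ with which the treatments of two units can substitute for each other, and on the fraction $\beta$ of units on the boundary of the benchmark assignment. Under exponentially decaying interference, the minimax regret per unit is $\sqrt T+\gamma\beta T$, up to a factor $T^{o(1)}$. In particular, supermodular rewards admit $\tilde O(\sqrt T)$ regret against the best of all $k^N$ assignments, uniformly in $N$. This holds although the rewards are adversarial and nonparametric, and every unit may affect every other. Our policy runs in polynomial time, and the tail of its regret vanishes as $N$ grows. The main idea is to randomize over clusters in a learned metric rather than in physical space.

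## 1 Introduction

On an online platform, the treatment of one user often changes the outcomes of others. Consider a delivery service that chooses a promotion level for every city block. A promotion in one block attracts couriers, which can make promotions in adjacent blocks more valuable. The best plan may therefore promote some districts and leave others alone. The service must find those districts while it operates and while demand shifts.

Jia, Frazier and Kallus (2024) modeled such experiments as *multi-armed bandits with interference* (MABI). In each of $T$ rounds, a learner gives one of $k$ arms to each of $N$ units in the plane. An adversary chooses the rewards, subject only to the decay of interference with distance. They showed that $\sqrt T$ is the optimal order of regret in $T$. They also proposed cluster randomization to shrink the tail of the regret in large markets.

Their benchmark gives all units the same arm, so it ignores the gain from targeting. Competing with all $k^N$ assignments is much harder. Existing methods for nonlinear rewards pay either a power of $N$ or a factor exponential in the size of a neighborhood in order to reach $\sqrt T$. The first cost is prohibitive when $N\gg T$. The second is prohibitive even under exponential decay, since accuracy $T^{-1/2}$ requires neighborhoods with about $\log^2T$ units. We show when both costs can be avoided.

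### 1.1 Our Contributions

1. **Minimax Regret against Personalized Assignments.** Under exponential decay, the minimax regret is $\sqrt T+\gamma\beta T$ up to a factor $T^{o(1)}$ (Theorem 3.1). The upper bound loses only logarithmic factors and holds for all $\beta$ at once. Two cases stand out.

   (a) **Complementary Treatments.** If $\gamma=0$, the regret is $\tilde O(\sqrt T)$ against every assignment.

   (b) **Arbitrary Rewards.** With no condition on the shape of the rewards, the regret is $\tilde O(\sqrt T)$ against every assignment with $\beta\le T^{-1/2}$. The original MABI benchmark is $\beta=0$.

2. **A High Probability Bound in Polynomial Time.** Our main result, Theorem 4.5, allows any decay function. The regret and the running time are polynomial in the neighborhood size. The expected regret bound does not involve $N$, and the deviation term vanishes as $N\to\infty$. For complementary treatments with decay $r^{-c}$, the optimal exponent of $T$ is $\frac12+\Theta(1/c)$ as $c$ grows. The method also applies to networks of bounded degree.

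3. **A New Design and Estimator.**

   (a) **Randomization in a Learned Metric.** The policy keeps a metric in which two units are close if it believes that they should be treated alike. Randomized partitions of this metric give a single random field that explores all neighborhoods at once.

   (b) **The Tilted HT Estimator.** We reweight the Horvitz–Thompson (HT) estimator so that the estimated loss covers the cost of this exploration, without overstating the loss of any benchmark.

We do not claim that our powers of $k$ and of the neighborhood size are optimal. For power-law decay, our upper and lower exponents differ in the constant multiplying $1/c$.

### 1.2 Related Work

The model is that of Jia et al. (2024), who took the decay condition from Leung (2022). Personalized benchmarks have mainly been studied with stationary rewards on networks. Agarwal et al. (2024) and Jamshidi et al. (2025) allow arbitrary functions of a neighborhood, and their worst-case bounds are exponential in its size. Wang et al. (2026) obtain polynomial bounds for linear rewards. Gleich et al. (2026) learn the network together with the assignment. For adversarial rewards of finite range, one can treat each local configuration as an arm of a semi-bandit (Audibert et al., 2014), again at exponential cost.

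A second line of work concerns bandit submodular minimization. Hazan and Kale (2012) obtained $T^{2/3}$ regret using the Lovász extension. Bandit convex optimization gives $\sqrt T$ regret. On $n$ variables, Fokkema et al. (2024) obtain $\tilde O(n^{7/2}\sqrt T)$ efficiently, and Bakhtiari et al. (2026) prove $\tilde O(n^{3/2}\sqrt T)$. Applied to the whole market, the latter bound is $N^{3/2}\sqrt T$ per unit. Applied to separate squares of side $\ell$, it gives about $\ell^3\sqrt T+T/\ell$, which is $T^{7/8}$ at best.

Several of our tools are borrowed. The log-determinant regularizer on moment matrices appears in Christiano (2014) and Zimmert and Lattimore (2022). Replacing a convex loss by an estimable minorant is the idea behind the kernel method of Bubeck et al. (2017). Linear tilts that move a mean along the covariance are familiar from stochastic localization (Eldan, 2013). Our field uses the partitions of Calinescu et al. (2001) and Fakcharoenphol et al. (2004), in the manner of volume-respecting embeddings (Rao, 1999; Feige, 2000).

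## 2 Formulation and Assumptions

There are $k\ge2$ arms, $T\ge2$ rounds, and a known set $U\subset\mathbb R^2$ of $N$ units. Distinct units are at sup-distance at least $1$. Before play begins, an adversary fixes reward functions $Y_{ut}:[k]^U\to[0,1]$. The symbol $\lesssim$ hides an absolute constant unless we say otherwise.

### 2.1 Policy

In round $t$, a policy draws an assignment $Z_t\in[k]^U$ based on its past observations. It then observes $Y_{ut}(Z_t)$ for every $u$.

**Definition 2.1 (Personalized Regret).** The regret against $z\in[k]^U$ is
$$\mathrm{Reg}(Z,z)=\sum_{t=1}^T\frac1N\sum_{u\in U}\big(Y_{ut}(z)-Y_{ut}(Z_t)\big).$$

The rewards are fixed in advance, so a bound for each fixed $z$ applies to the best assignment in hindsight.

### 2.2 Spatial Interference

Let $B(u,r)$ be the set of units at distance less than $r$ from $u$. For integer $r\ge1$, it has at most $4r^2$ elements.

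**Definition 2.2 (Decaying Interference Property).** Let $\psi:[0,\infty)\to[0,1]$ be non-increasing with $\psi(0)=1$. An instance has the *$\psi$-DIP* if $|Y_{ut}(z)-Y_{ut}(z')|\le\psi(r)$ whenever $z$ and $z'$ agree on $B(u,r)$.

### 2.3 Substitutability and Boundaries

**Definition 2.3 (Substitutability).** An instance has *substitutability at most $\gamma$* if
$$Y_{ut}(z+e_v+e_w)-Y_{ut}(z+e_v)-Y_{ut}(z+e_w)+Y_{ut}(z)\ge-\gamma$$
for all $u,t$, all $v\ne w$, and all $z$ with $z_v,z_w<k$.

Every instance satisfies this with $\gamma=2$. The case $\gamma=0$ is supermodularity, the usual notion of complementarity (Topkis, 1998). It includes additive spillovers of either sign, as in the Cliff–Ord model. It also includes convex functions of a nonnegatively weighted exposure, and penalties $-|z_v-z_w|$ for unequal treatment. Our policy is given $\gamma$.

**Definition 2.4 (Boundary).** Let $\partial_r(z)$ be the fraction of units $u$ such that $z$ is not constant on $B(u,r)$.

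On a grid, $\partial_2(z)$ is the fraction of units that have an adjacent unit on a different arm.

## 3 Expected Regret

In this section $U$ is a $\sqrt N\times\sqrt N$ integer grid. Define
$$\mathrm{Reg}^*(\gamma,\beta)=\inf_Z\ \sup\ \mathbb E[\mathrm{Reg}(Z,z)].$$
The supremum is over $\psi$-DIP instances with substitutability at most $\gamma$, and over assignments with $\partial_2(z)\le\beta$.

**Theorem 3.1 (The Price of Personalization).** Fix $k\ge2$ and $c>0$, and let $\psi(r)=e^{-cr}$. For all large $T$ and all $N\ge T$, $\gamma\in[0,2]$ and $\beta\in[0,1]$,
$$\sqrt T+\min\Big\{\gamma,\ e^{-c\lceil\sqrt{\log_2 2T}\,\rceil}\Big\}\beta T\ \lesssim\ \mathrm{Reg}^*(\gamma,\beta)\ \lesssim\ \big(\sqrt T+\gamma\beta T\big)\log^{13}T.$$
The constants depend only on $k$ and $c$.

### 3.1 Upper Bound

Apply Theorem 4.5 below with $r=\lceil c^{-1}\log T\rceil$, so that $\psi(r)\le1/T$. If $z$ is not constant on $B(u,r)$, then this ball contains two adjacent units on different arms. Each unit lies in at most $4r^2$ balls, so $\partial_r(z)\le4r^2\partial_2(z)$. Substituting gives the upper bound.

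### 3.2 Lower Bound on the Expected Regret

**Proposition 3.2 (Lower Bounds).** For every $\psi$, the following hold.

(i) $\mathrm{Reg}^*(0,0)\gtrsim\sqrt T$.

(ii) If $\ell=\lceil\sqrt{\log_22T}\,\rceil$ and $\beta N\ge4\ell^2$, then $\mathrm{Reg}^*(\gamma,\beta)\gtrsim\min\{\gamma,\psi(\ell)\}\,\beta T$.

(iii) For every integer $1\le\ell\le\sqrt N$, we have $\mathrm{Reg}^*(0,1)\gtrsim\min\{\ell^2\sqrt T,\ \psi(\ell)T\}$.

*Proof.* We may take $k=2$, since further arms can copy arm $2$. It suffices to bound the average regret over a random instance.

(i) This is the argument of Jia et al. (2024). Let $Y_{ut}(z)=\xi_{t,z_u}$, where the $\xi_{t,a}$ are independent fair bits. Every policy earns $T/2$ in expectation. The better constant assignment earns $T/2+\Omega(\sqrt T)$.

For the other parts, pack the grid with disjoint $\ell\times\ell$ blocks that cover at least $N/4$ units. Suppose a unit's reward depends only on its own block and varies by at most $\psi(\ell)$. Then it has the $\psi$-DIP. Rewards not specified below are zero.

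(ii) Select $\lfloor\beta N/(4\ell^2)\rfloor$ blocks, and let $g=\min\{\gamma,\psi(\ell)\}$. Draw $z^*$ uniformly on these blocks and set it to $1$ elsewhere. Since $(\ell+2)^2\le4\ell^2$, we have $\partial_2(z^*)\le\beta$. Give each unit of a selected block $b$ the reward $g\,\mathbf 1(z_b=z_b^*)$. The substitutability is at most $g$.

Fix the policy's randomness and the patterns in the other blocks. Until it finds $z_b^*$, the policy tries a fixed list of at most $T$ of the $2^{\ell^2}\ge2T$ patterns. So it never finds $z_b^*$ with probability at least $1/2$. The selected blocks contain at least $\beta N/8$ units, and the regret is at least $g\beta T/16$.

(iii) We adapt the hypercube bound for linear bandits (Dani et al., 2007). Let $\epsilon=\min\{1/(4\pi\sqrt T),\ \psi(\ell)/(4\ell^2)\}$. Give each unit of block $b$ the reward
$$\tfrac12+\xi_{bt}+\epsilon\sum_{v\in b}\theta_v(2z_v-3).$$
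The $\theta_v$ are independent uniform signs. The $\xi_{bt}$ are independent with density $p(y)=4\cos^2(2\pi y)$ on $[-\frac14,\frac14]$.

Flipping $\theta_v$ shifts one block's observation by $2\epsilon$ in each round. Since $\int((\sqrt p)')^2=4\pi^2$, the Hellinger affinity in one round is at least $1-8\pi^2\epsilon^2$. The affinity between the laws of the two histories is therefore at least $(1-8\pi^2\epsilon^2)^T\ge1/2$. Their total variation distance is then at most $7/8$.

In every round, unit $v$ thus receives the wrong arm with probability at least $1/16$. Each such error costs every unit in its block $2\epsilon$. The regret is at least $\epsilon\ell^2T/32$. ∎

The lower bound in Theorem 3.1 follows from (i) when $\beta\le T^{-1/2}$, and from (i) and (ii) otherwise.

## 4 High Probability Regret Bound

### 4.1 Background: Local Losses and Threshold Designs

We will reduce MABI to the following problem. Here *submodular* means that the mixed differences in Definition 2.3 are at most $0$. Equivalently, $f(z\vee z')+f(z\wedge z')\le f(z)+f(z')$ for all $z,z'$.

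**Definition 4.1 (Local Problem).** We are given a finite set $U_0$ of units, a subset $I\subseteq U_0$, and nonempty neighborhoods $D_i\subseteq U_0$ for $i\in I$. Submodular losses $f_{it}:[k]^{D_i}\to[0,1]$ are fixed in advance. After choosing $Z_t\in[k]^{U_0}$, the learner observes numbers $O_{it}\in[0,1]$ with $|O_{it}-f_{it}(Z_t)|\le\varepsilon$, where $\varepsilon\le1$. The errors are otherwise arbitrary.

We encode an assignment $z$ by the binary *switches* $s_{(u,j)}=\mathbf 1(z_u>j)$, indexed by $V=U_0\times[k-1]$. We add two constant switches $s_\bot=0$ and $s_\top=1$, and write $V^+=V\cup\{\bot,\top\}$. Let $B_i=D_i\times[k-1]$.

Fix integers $n$ and $d\ge2$ such that:

- $|V|\le n$, and $|B_i|\le d$ for all $i$;
- $I$ is divided into $d^2$ classes, some possibly empty, and the neighborhoods within each class are disjoint.

Put $L=1+\log(ndT)$.

#### 4.1.1 Threshold Designs

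Fix one loss $f$ and its set $B$ of switches. Call $A\subseteq B$ *valid* if it encodes an assignment. Let $\bar A$ be the smallest valid superset of $A$. Extend $f$ to all subsets by
$$f(A)=f(\bar A)+|\bar A\setminus A|\in[0,d+1].$$
This extension is submodular. Indeed, $f+|\cdot|$ is submodular and nondecreasing on valid sets, while $\overline{A\cup A'}=\bar A\cup\bar A'$ and $\overline{A\cap A'}\subseteq\bar A\cap\bar A'$.

Given *scores* $y\in\mathbb R^B$, list $B$ as $\pi_1,\dots,\pi_{|B|}$ in decreasing order of score. Set $\pi_0=\top$, $\pi_{|B|+1}=\bot$ and $A_j=\{\pi_1,\dots,\pi_j\}$. Define the affine function
$$\Lambda_y(s)=\sum_{j=0}^{|B|}f(A_j)\,(s_{\pi_j}-s_{\pi_{j+1}}),\qquad s\in\mathbb R^B.$$
The *Lovász extension* is $\hat f(y)=\Lambda_y(y)$. When the scores are distinct, the slope of $\Lambda_y$ is $\nabla\hat f(y)$. We use the classical greedy inequality (Lovász, 1983):
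$$\Lambda_y(s)\le f(s)\qquad\text{for every }s\in\{0,1\}^B. \tag{1}$$

For $y\in[0,1]^B$, turn on the switches whose scores exceed a common uniform threshold. The expected loss is then $\hat f(y)$. If all units have the same scores, this is a switchback design.

#### 4.1.2 Challenges

When two scores are nearly tied, the assignment between them is rarely observed. Forcing such observations leads to $T^{2/3}$ regret. Perturbing the scores separates ties, but it can also separate strongly complementary units, which is expensive. Moreover, neighborhoods overlap, so one perturbation must serve all of them. We therefore learn which switches may be separated, and by how much.

### 4.2 Randomized Partitions in a Learned Metric

The policy maintains a matrix $M$ that stands in for $\mathbb E[ss^{\mathsf T}]$. For a symmetric matrix $M$ indexed by $V^+$, define
$$x_v=M_{v\top},\qquad \rho(v,w)=M_{vv}+M_{ww}-2M_{vw},\qquad C=M-xx^{\mathsf T}.$$
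Let $\mathcal K$ consist of the positive semidefinite matrices such that:

- $M_{\bot\bot}=0$, $M_{\top\top}=1$, and $M_{vv}=x_v$ for all $v$;
- $\rho$ satisfies the triangle inequality on $V^+$;
- $\rho(v,w)=x_v-x_w$ whenever $v=(u,j)$ and $w=(u,j+1)$.

This convex set contains $ss^{\mathsf T}$ for every assignment. On it we have $\rho(\bot,v)=x_v$ and $\rho(\top,v)=1-x_v$. Hence $|x_v-x_w|\le\rho(v,w)\le1$. Also, $C\succeq0$, and the rows of $C$ indexed by $\bot$ and $\top$ vanish.

Let $M^0=\mathbb E[ss^{\mathsf T}]$ for a uniformly random assignment. We work in
$$\mathcal K'=(1-1/T)\mathcal K+M^0/T.$$
Under $M^0$, distinct switches disagree with probability at least $1/k$. So $\rho(v,w)\ge1/(kT)$ on $\mathcal K'$ whenever $v\ne w$.

Write $M[i]$ for the principal submatrix on $B_i\cup\{\top\}$. Our regularizer is
$$R(M)=-\sum_{i\in I}\log\det M[i].$$
The determinant of $M[i]$ equals that of the block $C_{B_i}$. Under $M^0$, the covariance matrix of one unit's switches has determinant $k^{-k}$. Hadamard's inequality and $M[i]\succeq M^0[i]/T$ therefore give
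$$0\le R(M)\le|I|\big((d+1)\log T+2d\log k\big)\lesssim|I|\,dL\qquad\text{on }\mathcal K'. \tag{2}$$
In particular, $C_{B_i}\succ0$.

The constant switches will not be perturbed, so we merge them into one point $o$. Set
$$m_v=\min\{x_v,1-x_v\},\qquad\bar\rho(v,w)=\min\{\rho(v,w),\ m_v+m_w\}.$$

**Lemma 4.2 (The Learned Metric).** For $M\in\mathcal K'$, the function $\bar\rho$ is a metric on $V\cup\{o\}$ with nonzero distances in $[1/(kT),1]$. Moreover, for $v,w\in V^+$:

(a) Every column of $C$ is $1$-Lipschitz with respect to $\bar\rho$.

(b) $(e_v-e_w)^{\mathsf T}C(e_v-e_w)\ge\bar\rho(v,w)/2$.

(c) If $|x_v-x_w|<\frac34\rho(v,w)$, then $\bar\rho(v,w)\ge\rho(v,w)/4$.

*Proof.* The function $\bar\rho$ is the shortest-path distance obtained from $\rho$ by joining $\bot$ and $\top$ with an edge of length zero. This proves the first statement.

For (a), write
$$C_{hv}=\tfrac12x_h+(\tfrac12-x_h)x_v-\tfrac12\rho(h,v).$$
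As a function of $v$, this is $1$-Lipschitz for $\rho$. It vanishes at $\bot$ and $\top$, so also $|C_{hv}|\le m_v$.

Let $\theta=|x_v-x_w|$. If $x_v$ and $x_w$ lie on the same side of $1/2$, then $m_v+m_w\ge\rho(v,w)$. Otherwise, $m_v+m_w=1-\theta$. This gives (c).

The left side of (b) equals $\rho(v,w)-\theta^2$. If $\theta\le1/2$, it is at least $\rho(v,w)/2$. If $\theta>1/2$, it is at least $\theta(1-\theta)\ge(m_v+m_w)/2$. ∎

The next result supplies the common perturbation. Appendix A proves it using randomized partitions at every scale of $\bar\rho$.

**Proposition 4.3 (One Field for All Neighborhoods).** There is an explicit number $1\le K\lesssim L^2$ with the following property. For every $M\in\mathcal K'$, there is a centered Gaussian vector $G$ with covariance $\Sigma$ and $G_\bot=G_\top=0$ such that
$$\bar\rho(v,w)^2/K^2\le\operatorname{Var}(G_v-G_w)\le\bar\rho(v,w)^2\qquad\text{for all }v,w\in V^+, \tag{3}$$
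$$cc^{\mathsf T}\preceq(Kd)^2\,\Sigma_{B_i}\qquad\text{for every }i\text{ and every column }c\text{ of }C_{B_i}. \tag{4}$$

These conditions form a semidefinite feasibility problem in $\Sigma$ of polynomial size. Since $C_{B_i}\succ0$, condition (4) implies $\Sigma_{B_i}\succ0$.

### 4.3 Tilted HT Estimator and Our Policy

Choose
$$a=\frac1{\sqrt{80L}},\qquad\lambda=\frac a{8Kd^2},\qquad\eta=\frac1{d^{3/2}L^2\sqrt T},\qquad q=3\eta d^2(d+1).$$
If $q>1/2$, our regret bound is trivial, and the learner may act arbitrarily. Assume from now on that $q\le1/2$.

Given $M$ and $G$, define the scores and the *tilts*
$$y=x+\lambda G,\qquad\zeta_i=8\lambda\,C_{B_i}\Sigma_{B_i}^{-1}G_{B_i}.$$
Extend $\zeta_i$ by zero outside $B_i$, and let $\alpha_i=\zeta_i+(1-\zeta_i^{\mathsf T}x)e_\top$. For an assignment $s$, this gives $\alpha_i^{\mathsf T}s=1+\zeta_i^{\mathsf T}(s-x)$.

Let $\mathcal E$ be the event that
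$$\lambda|G_v-G_w|\le\bar\rho(v,w)/2\ \text{ for all }v,w,\qquad\|\zeta_i\|_\infty\le1/d\ \text{ for all }i.$$
By (4), each coordinate of $\zeta_i$ has standard deviation at most $8\lambda Kd=a/d$. By (3) and a union bound,
$$\mathbb P[\mathcal E^c]\le2\big((n+2)^2+nd\big)e^{-1/(8a^2)}\le(dT)^{-8}. \tag{5}$$

On $\mathcal E$, all scores in $V$ lie in $(0,1)$, and $y_{(u,j)}>y_{(u,j+1)}$. Hence every threshold set is valid. Since $\|\zeta_i\|_1\le1$ on $\mathcal E$, we also have
$$0\le\alpha_i^{\mathsf T}s\le2\ \text{ for every assignment }s,\qquad\alpha_i^{\mathsf T}M\alpha_i=1+\zeta_i^{\mathsf T}C\zeta_i\le2. \tag{6}$$

**Algorithm 1 (Local Learner).** In round $t$:

1. Choose $M_t\in\arg\min_{M\in\mathcal K'}\big\{\eta\sum_{t'<t}\sum_iO_{it'}\Phi_{it'}(M)+R(M)\big\}$.
2. Find $\Sigma$ satisfying (3) and (4) for $M_t$. Draw $G$, and compute $y$ and the tilts. For each $i$, sort $B_i$ to obtain $\pi_j$ and $A_j$.
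3. If $\mathcal E$ fails, give all units arm $1$. Otherwise, do one of the following.
   - With probability $1-q$, draw $\tau$ uniformly from $[0,1]$ and turn on the switches with $y_v>\tau$. For each $i$, set $X_{ij}=1$ for the set $A_j$ that results.
   - With probability $q$, pick a class uniformly. For each $i$ in it, pick $j\in\{0,\dots,|B_i|\}$ uniformly, assign $A_j$ to $D_i$, and set $X_{ij}=1$. Give all other units arm $1$.
4. Set all remaining $X_{ij}$ to zero. Observe the $O_{it}$ and form $\Phi_{it}$ as below.

Given $G$, on $\mathcal E$, the exposure probability $\mathbb P[X_{ij}=1\mid G]$ is
$$p_{ij}=(1-q)(y_{\pi_j}-y_{\pi_{j+1}})+\frac q{d^2(|B_i|+1)}\ \ge\ \frac{y_{\pi_j}-y_{\pi_{j+1}}}2+3\eta. \tag{7}$$

**Definition 4.4 (Tilted HT Estimator).** The estimated loss of a matrix $M$ is $O_{it}\Phi_{it}(M)$, where
$$\Phi_{it}(M)=\sum_j\frac{X_{ij}}{p_{ij}}\,\alpha_i^{\mathsf T}M(e_{\pi_j}-e_{\pi_{j+1}})$$
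on $\mathcal E$, and $\Phi_{it}=0$ otherwise. This is a linear function of $M[i]$.

**The MABI Policy.** Fix an integer $r\ge1$. Let
$$d=4(k-1)r^2,\qquad\ell=r\lceil\sqrt T\rceil,\qquad\Gamma=1+\gamma d^2.$$
Tile the plane with half-open squares of side $\ell$. Call $u$ *interior* if $B(u,r)$ lies in its square. By averaging over integer shifts of the tiling, we can choose one with at most $4rN/\ell\le4N/\sqrt T$ non-interior units.

Run Algorithm 1 in each square, with independent randomness. Let $I$ be the interior units of the square, let $D_u=B(u,r)$, and use the observations
$$O_{ut}=\frac{1-Y_{ut}(Z_t)+P_u(Z_t)}\Gamma,\qquad P_u(z)=\frac\gamma2\sum_{\{v,w\}\subseteq B(u,r)}(z_v-z_w)^2.$$
Here $0\le P_u\le\gamma d^2$, so $O_{ut}\in[0,1]$. Each neighborhood meets at most $d^2$ neighborhoods, counting itself, so greedy coloring provides the classes. We may take $n=(k-1)\ell^2\le dT$, and then $L\lesssim\log(dT)$.

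Each square solves two convex programs of size $\operatorname{poly}(k,r,T)$ per round. As is customary, we treat their solutions as exact. The total work is $N\operatorname{poly}(k,r,T)$.

### 4.4 A High-Probability Regret Bound

**Theorem 4.5 (Upper Bound).** Consider any $\psi$-DIP instance with substitutability at most $\gamma$. For an integer $r\ge1$, let
$$d=4(k-1)r^2,\qquad\mathcal R=(1+\gamma d^2)\,d^{5/2}\sqrt T\log^4(dT).$$
For every $z\in[k]^U$, the policy above satisfies
$$\mathbb E[\mathrm{Reg}(Z,z)]\lesssim\mathcal R+\gamma d^2\partial_r(z)T+d\psi(r)T.$$
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}(Z,z)\lesssim\Big(1+rT\sqrt{\tfrac1N\log\tfrac1\delta}\Big)\mathcal R+\gamma d^2\partial_r(z)T+d\psi(r)T.$$

### 4.5 Implications of Theorem 4.5

In this subsection $\gamma=0$, and $z^*$ is the best of all $k^N$ assignments.

**Corollary 4.6 (Exponential Decay).** If $\psi(r)\le e^{-cr}$ for a constant $c>0$, then $r=\lceil c^{-1}\log T\rceil$ gives
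$$\mathbb E[\mathrm{Reg}(Z,z^*)]=\tilde O(k^{5/2}\sqrt T).$$
A bound of the same order holds with probability at least $1-\exp(-N/(rT)^2)$.

By contrast, Theorem 3.1 shows that the minimax regret against $z^*$ is $T^{1-o(1)}$ for every fixed $\gamma>0$.

**Corollary 4.7 (Power-law Interference).** Fix $k$ and $c>2$, and let $\psi(r)=\min\{1,r^{-c}\}$. On a grid with $N\ge T$,
$$T^{\frac12+\frac1{c+2}}\ \lesssim\ \mathrm{Reg}^*(0,1)\ \lesssim\ T^{\frac12+\frac5{2c+6}}\log^4T,$$
with constants depending on $k$ and $c$.

For the upper bound, take $r=\lceil T^{1/(2c+6)}\rceil$. For the lower bound, take $\ell=\lceil T^{1/(2c+4)}\rceil$ in Proposition 3.2(iii).

Algorithm 1 itself does not use the plane.

**Corollary 4.8 (Network Interference).** Suppose each reward is supermodular and depends only on the unit's closed neighborhood in a known graph. If these neighborhoods have size at most $\Delta$, a polynomial-time policy achieves
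$$\mathbb E[\mathrm{Reg}(Z,z^*)]\lesssim(k\Delta)^{5/2}\sqrt T\log^4(kNT).$$

This is Proposition 5.6 with $I=U_0=U$, $f_{ut}=1-Y_{ut}$, $d=k\Delta$ and $\varepsilon=0$.

## 5 Proof of Theorem 4.5

We first analyze the local problem. Fix a benchmark $z$ with switch vector $s^*$, and put
$$M^*=(1-1/T)\,s^*s^{*\mathsf T}+M^0/T\in\mathcal K'.$$
For fixed $i$ and $t$, abbreviate $f=f_{it}$, $\Phi=\Phi_{it}$, $B=B_i$ and $F=f(Z_t)$. Then
$$F-f(z)=\big[F-F\Phi(M_t)\big]+F\Phi(M_t-M^*)+\big[F\Phi(M^*)-f(z)\big]. \tag{8}$$
We bound the three terms in turn. The symbol $\mathbb E_t$ denotes expectation given all earlier rounds.

### 5.1 Bounding the First Term

We show that the estimator covers the cost of exploration. The key is a Gaussian comparison of Sudakov–Fernique type. Because the loss is submodular, only pairs of switches need to be compared.

**Lemma 5.1 (Pairwise Comparison).** Let $y\in\mathbb R^B$ be a nondegenerate Gaussian vector, and let $\xi$ be a linear function of $y-\mathbb Ey$. Suppose $\operatorname{Cov}(\xi_v-\xi_w,\ y_v-y_w)\ge0$ for all $v,w\in B$. Then $\mathbb E\langle\nabla\hat f(y),\xi\rangle\ge0$.

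*Proof.* The function $\hat f$ is Lipschitz and is affine along the direction $\mathbf 1$, with constant slope. Integrating the submodular inequality over threshold sets gives
$$\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y').$$
The smooth function $\phi(h)=\mathbb E\hat f(y+h)$ inherits these properties. Its Hessian therefore has zero row sums and nonpositive off-diagonal entries. In other words,
$$\nabla^2\phi(0)=\sum_{\{v,w\}}c_{vw}(e_v-e_w)(e_v-e_w)^{\mathsf T},\qquad c_{vw}\ge0.$$
Gaussian integration by parts yields
$$\mathbb E\langle\nabla\hat f(y),\xi\rangle=\operatorname{tr}\big(\operatorname{Cov}(\xi,y)\nabla^2\phi(0)\big)=\sum_{\{v,w\}}c_{vw}\operatorname{Cov}(\xi_v-\xi_w,\ y_v-y_w)\ge0.$$
∎

**Lemma 5.2 (Cost of Exploration).** We have $\mathbb E_t[F-F\Phi(M_t)]\le q+2/T$.

*Proof.* Observe that $M_t\alpha_i=x+C\zeta_i$. This vector equals $1$ at $\top$ and $0$ at $\bot$. Let $\xi=C_B\zeta_i-\lambda G_B$. On $\mathcal E$,
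$$\mathbb E_t[F\Phi(M_t)\mid G]=\Lambda_y(x+C\zeta_i)=\hat f(y)+\langle\nabla\hat f(y),\xi\rangle.$$
The threshold design gives
$$\mathbb E_tF\le\mathbb E_t[\mathbf 1_{\mathcal E}\hat f(y)]+q+\mathbb P[\mathcal E^c].$$
By (5), it remains to show that $\mathbb E_t[\mathbf 1_{\mathcal E}\langle\nabla\hat f(y),\xi\rangle]\ge-1/T$.

By the definition of the tilt, $\operatorname{Cov}(\xi,y_B)=\lambda^2(8C_B^2-\Sigma_B)$. Let $b=e_v-e_w$ for distinct $v,w\in B$. Cauchy–Schwarz, Lemma 4.2(b) and (3) give
$$8\|C_Bb\|^2\ge4(b^{\mathsf T}C_Bb)^2\ge\bar\rho(v,w)^2\ge b^{\mathsf T}\Sigma_Bb.$$
Thus Lemma 5.1 applies, and $\mathbb E_t\langle\nabla\hat f(y),\xi\rangle\ge0$.

Each coordinate of $\xi$ has standard deviation at most $a+\lambda\le1$. Each coordinate of $\nabla\hat f$ is at most $d+1$ in absolute value. By Cauchy–Schwarz and (5), the event $\mathcal E^c$ contributes at most $d(d+1)(dT)^{-4}\le1/T$ to the last expectation. ∎

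### 5.2 Bounding the Second Term

On $\mathcal E$, define
$$Q_{it}=\sum_jX_{ij}\frac{2\rho(\pi_j,\pi_{j+1})}{p_{ij}^2},$$
and let $Q_{it}=0$ otherwise. By (7), $Q_{it}\le2/(9\eta^2)$.

**Lemma 5.3 (Log-determinant Analysis).** Almost surely,
$$\sum_{t,i}O_{it}\Phi_{it}(M_t-M^*)\le\frac{R(M^*)}\eta+\eta\sum_{t,i}Q_{it}.$$

*Proof.* Write $g_t=\sum_iO_{it}\Phi_{it}$. Let $J_t$ be the objective minimized by $M_t$, and let $D_R$ be the Bregman divergence of $R$. First-order optimality gives
$$J_{t+1}(M_{t+1})-J_t(M_t)\ge D_R(M_{t+1},M_t)+\eta g_t(M_{t+1}).$$
Sum over $t$, and use $R\ge0$ and $J_{T+1}(M_{T+1})\le J_{T+1}(M^*)$. This yields
$$\sum_tg_t(M_t-M^*)\le\frac{R(M^*)}\eta+\sum_t\Big(g_t(M_t-M_{t+1})-\frac1\eta D_R(M_{t+1},M_t)\Big).$$

The term in parentheses is a sum over $i$, and we bound each summand separately. Write $O_{it}\Phi_{it}(M)=\operatorname{tr}(EM[i])$ with $E$ symmetric, and let $S=M_t[i]^{1/2}EM_t[i]^{1/2}$.

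The matrix $E$ is the symmetrization of a matrix of rank at most one. If $X_{ij}=1$, then (6) gives
$$\|S\|_F^2\le\frac{(\alpha_i^{\mathsf T}M_t\alpha_i)\,\rho(\pi_j,\pi_{j+1})}{p_{ij}^2}\le Q_{it}.$$
In particular, $\eta\|S\|_{\rm op}<1/2$. Maximizing the $i$-th summand over all positive definite values of $M_{t+1}[i]$ bounds it by
$$\operatorname{tr}S-\frac1\eta\log\det(\mathrm{Id}+\eta S)\le\eta\|S\|_F^2\le\eta Q_{it}.$$
Here we used $h-\log(1+h)\le h^2$ for $|h|\le1/2$. ∎

An exposure probability can be small. The field ensures that it is rarely much smaller than the corresponding value of $\rho$.

**Lemma 5.4 (Bounding the Squared Terms).** We have $\mathbb E_tQ_{it}\lesssim d^4L^6$.

*Proof.* By (7),
$$\mathbb E_tQ_{it}\le\sum_{\{v,w\}\subseteq B\cup\{\bot,\top\}}\mathbb E_t\Big[\mathbf 1_{\mathcal E}\,\frac{4\rho(v,w)}{|y_v-y_w|+6\eta}\Big].$$
Fix a pair and write $\rho=\rho(v,w)$.

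If $|x_v-x_w|\ge3\rho/4$, then $|y_v-y_w|\ge\rho/4$ on $\mathcal E$. The summand is at most $16$.

Otherwise, Lemma 4.2(c) and (3) show that $y_v-y_w$ is Gaussian with standard deviation at least $\lambda\rho/(4K)$. Its density is at most $2K/(\lambda\rho)$. On $\mathcal E$ it lies in $[-1,1]$, so the summand is at most
$$\frac{8K}\lambda\int_{-1}^1\frac{\mathrm dh}{|h|+6\eta}\lesssim\frac{KL}\lambda\lesssim d^2L^6.$$
There are $O(d^2)$ pairs. ∎

### 5.3 Bounding the Third Term

**Lemma 5.5 (No Benchmark Is Overcharged).** We have $\mathbb E_t[F\Phi(M^*)]-f(z)\le1/T$.

*Proof.* Let $s$ be any assignment. By (1) and (6),
$$\mathbb E_t[F\Phi(ss^{\mathsf T})]=\mathbb E_t\big[\mathbf 1_{\mathcal E}\,(\alpha_i^{\mathsf T}s)\Lambda_y(s)\big]\le f(s)\,\mathbb E_t\big[\mathbf 1_{\mathcal E}\,\alpha_i^{\mathsf T}s\big].$$
The event $\mathcal E$ is invariant under $G\mapsto-G$, while $\zeta_i$ changes sign. So the last expectation equals $\mathbb P[\mathcal E]\le1$.

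The matrix $M^*$ is a mixture of matrices $ss^{\mathsf T}$, with weight at least $1-1/T$ on $s^*$. The lemma follows by linearity. ∎

### 5.4 Completing the Proof

Let $\mathcal R_0=d^{5/2}L^4\sqrt T$.

**Proposition 5.6 (Regret of the Local Learner).** For every $z$, there are random variables $W_t$ such that, almost surely,
$$\sum_{t,i}\big(f_{it}(Z_t)-f_{it}(z)\big)\le O(|I|\mathcal R_0)+\sum_tW_t,$$
$$\mathbb E_tW_t\lesssim|I|\,(\mathcal R_0/T+d\varepsilon),\qquad|W_t|\lesssim|I|\,\mathcal R_0.$$
Each $W_t$ is determined by $M_t$ and the learner's own randomness in round $t$.

*Proof.* If $q>1/2$, then $T\lesssim\mathcal R_0$ and we take $W_t=0$. Otherwise, write $\phi_{it}=\Phi_{it}(M_t-M^*)$ and define
$$W_t=\sum_i\Big(f_{it}(Z_t)-f_{it}(z)-f_{it}(Z_t)\phi_{it}+\varepsilon|\phi_{it}|+\eta Q_{it}\Big).$$
Since $f_{it}(Z_t)\phi_{it}\le O_{it}\phi_{it}+\varepsilon|\phi_{it}|$, the first claim follows from Lemma 5.3 and (2).

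By (6), on $\mathcal E$ we have $|\alpha_i^{\mathsf T}M(e_v-e_w)|\le2$ for $M=M^*$. By Cauchy–Schwarz, the same holds for $M=M_t$. Hence
$$\mathbb E_t|\phi_{it}|\le4(d+1),\qquad|\phi_{it}|\le4/(3\eta).$$
Thus $|W_t|\lesssim|I|/\eta\le|I|\mathcal R_0$. Finally, (8) and Lemmas 5.2, 5.4 and 5.5 give
$$\mathbb E_tW_t\lesssim|I|\big(q+1/T+d\varepsilon+\eta d^4L^6\big)\lesssim|I|\,(\mathcal R_0/T+d\varepsilon).$$
∎

We return to MABI. For an interior unit $u$, let $z^{(u)}$ agree with $z$ on $B(u,r)$ and equal $1$ elsewhere. Define
$$f_{ut}(z)=\frac{1-Y_{ut}(z^{(u)})+P_u(z)}\Gamma\in[0,1].$$
On $B(u,r)$, the mixed differences of $-Y_{ut}$ are at most $\gamma$, and those of $P_u$ equal $-\gamma$. Therefore $f_{ut}$ is submodular. By the $\psi$-DIP, each square is a local problem with $\varepsilon=\psi(r)/\Gamma$.

The $\psi$-DIP and $P_u\ge0$ also give
$$Y_{ut}(z)-Y_{ut}(Z_t)\le\Gamma\big(f_{ut}(Z_t)-f_{ut}(z)\big)+P_u(z)+2\psi(r).$$
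The penalty $P_u(z)$ vanishes when $z$ is constant on $B(u,r)$. Non-interior units contribute at most $4\sqrt T$ to the regret. Index the squares by $b$ and apply Proposition 5.6 in each of them:
$$\mathrm{Reg}(Z,z)\le O(\Gamma\mathcal R_0)+\gamma d^2\partial_r(z)T+2\psi(r)T+\frac\Gamma N\sum_{t,b}W_{bt}.$$
Since $\Gamma\mathcal R_0\lesssim\mathcal R$, we have, almost surely,
$$\frac\Gamma N\sum_{t,b}\mathbb E_tW_{bt}\lesssim\mathcal R+d\psi(r)T.$$
This proves the bound in expectation.

Given the earlier rounds, the variables $W_{bt}$ are independent across squares. This holds despite interference between squares, because $W_{bt}$ does not involve the observations of round $t$. Reveal the randomness in lexicographic order of $(t,b)$. Then the variables $W_{bt}-\mathbb E_tW_{bt}$ are martingale differences bounded by $O(|I_b|\mathcal R_0)$.

We have $\sum_b|I_b|^2\le\ell^2N$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
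$$\frac\Gamma N\sum_{t,b}(W_{bt}-\mathbb E_tW_{bt})\lesssim\mathcal R\,\ell\sqrt{\frac TN\log\frac1\delta}.$$
The theorem follows because $\ell\le2r\sqrt T$. ∎

## A Proof of Proposition 4.3

Let $\mathcal X=V\cup\{o\}$, with metric $\bar\rho$. Set
$$H=8\sum_{i=1}^{n+1}\frac1i,\qquad J=\lfloor\log_2(kT)\rfloor+1,\qquad K=80HJ.$$

**Lemma A.1.** For each integer $m\ge1$, there is a centered Gaussian field $G$ on $\mathcal X$, with $G_o=0$ and covariance $\Sigma^{(m)}$, such that:

(a) $\operatorname{Var}(G_v-G_w)\le\bar\rho(v,w)^2$ for all $v,w$.

(b) If $B\subseteq V$ has at most $m$ points, and $g$ is $1$-Lipschitz with $g(o)=0$, then $g_Bg_B^{\mathsf T}\preceq(28HJm)^2\,\Sigma_B^{(m)}$.

*Proof.* **Step 1: Random partitions.** For a scale $\sigma>0$, draw a radius uniformly from $[\sigma/4,\sigma/2]$, and independently order the points at random. Assign each point to the first center within that radius. The resulting clusters have diameter at most $\sigma$.

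A closed ball of radius $h$ is split with probability at most $Hh/\sigma$. To see this, list the centers by their distance from the ball. The ball is split only if the first center to reach it fails to cover it. For the $i$-th center in the list to do so, the radius must lie in an interval of length at most $2h$. That center must also precede the $i-1$ centers listed before it. This has probability at most $8h/(i\sigma)$, and we sum over $i$.

Let $\sigma_j=2^{-j}$ and $\Pi_0=\{\mathcal X\}$. Let $\Pi_j$ be the common refinement of independent partitions at the scales $\sigma_1,\dots,\sigma_j$. Its clusters have diameter at most $\sigma_j$, and it splits a ball of radius $h$ with probability at most $2Hh/\sigma_j$. The partition $\Pi_J$ consists of singletons.

**Step 2: The field.** Put $\theta=1/(4HJ(m+1))$. Call $v$ *padded* at level $j$ if its closed ball of radius $\theta\sigma_j$ is not split by $\Pi_j$. This fails with probability at most $2H\theta$.

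For $S\in\Pi_j$, define
$$\varphi_{j,S}(v)=\min\big\{\sigma_j,\ \bar\rho(v,\mathcal X\setminus S)/\theta\big\},$$
where the distance to the empty set is infinite. This function is $(1/\theta)$-Lipschitz. It vanishes outside $S$ and equals $\sigma_j$ at the padded points of $S$. Let $\tilde\varphi_{j,S}=\varphi_{j,S}-\varphi_{j,S}(o)$, and set
$$\Sigma'=\mathbb E\sum_{j=1}^J\sum_{S\in\Pi_j}\tilde\varphi_{j,S}\tilde\varphi_{j,S}^{\mathsf T},\qquad\Sigma^{(m)}=\frac{\Sigma'}{48H^2J^2(m+1)}.$$

**Step 3: Proof of (a).** Let $h=\bar\rho(v,w)$. At level $j$, the sum $\sum_S(\varphi_{j,S}(v)-\varphi_{j,S}(w))^2$ is at most $2\min\{\sigma_j,h/\theta\}^2$. It vanishes unless the two points are separated or one of them is not padded. Its expectation is therefore at most
$$\frac{2\sigma_jh}\theta\cdot\frac{2Hh}{\sigma_j}+\frac{2h^2}{\theta^2}\cdot4H\theta=\frac{12Hh^2}\theta.$$
Summing over the levels gives $48H^2J^2(m+1)h^2$, as required.

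**Step 4: Proof of (b).** With probability at least $1/2$, all points of $B\cup\{o\}$ are padded at all levels $1,\dots,J$. Work on this event.

Order $B\cup\{o\}$ with $o$ first. For each cluster that meets this set, call its first point in the order its *representative*. For such a cluster $S\in\Pi_j$, with parent $S'\in\Pi_{j-1}$, put
$$c_{j,S}=\frac{g(\operatorname{rep}S)-g(\operatorname{rep}S')}{\sigma_j}.$$
Set all other coefficients to zero.

We have $|c_{j,S}|\le2$. A coefficient is nonzero only when a point of $B$ becomes a representative for the first time. Hence $\sum c_{j,S}^2\le4m$.

By telescoping, $g=\sum c_{j,S}\varphi_{j,S}$ on $B\cup\{o\}$. Since $g(o)=0$, the same identity holds with $\tilde\varphi$ in place of $\varphi$. For any vector $b$ supported on $B$, Cauchy–Schwarz gives
$$(b^{\mathsf T}g)^2\le4m\sum_{j,S}(b^{\mathsf T}\tilde\varphi_{j,S})^2.$$
This holds with probability at least $1/2$, so
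$$(b^{\mathsf T}g)^2\le8m\,b^{\mathsf T}\Sigma'b\le(28HJm)^2\,b^{\mathsf T}\Sigma^{(m)}b.$$
∎

To prove the proposition, take $\Sigma=\frac12(\Sigma^{(d)}+\Sigma^{(2)})$. Part (a) gives the upper bound in (3).

For the lower bound in (3), apply part (b) with $m=2$, $B=\{v,w\}\setminus\{o\}$ and $g=\bar\rho(\cdot,w)-\bar\rho(o,w)$. This gives
$$\bar\rho(v,w)^2\le2(56HJ)^2\operatorname{Var}(G_v-G_w)\le K^2\operatorname{Var}(G_v-G_w).$$

Finally, the columns of $C$ vanish at $o$ and are $1$-Lipschitz by Lemma 4.2(a). Part (b) with $m=d$ therefore gives (4). ∎
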